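# An exact spectral criterion for the convergence of accelerated value iteration in Markov decision processes and stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider value iteration with momentum for discounted Markov decision processes and zero-sum stochastic games. For a fixed policy, convergence is decided by the spectrum of the transition matrix. For the optimal control problem no analogue of this criterion was known, and proving convergence on a large class of problems was posed as an open problem by Akian, Gaubert, Qu and Saadi. We give such an analogue for problems whose transition probabilities are all within chi-squared divergence $c-1$ of one reversible Markov chain. No policy needs to be reversible itself. On this class, the worst-case rate of every linear multistep method equals its worst rate on scalar linear equations with coefficient in an explicit ellipse. In particular, the standard Nesterov and heavy-ball versions of value iteration converge globally, at explicit accelerated rates, when the discount factor is below $1/\sqrt c$. This threshold is sharp for discount factors near one. The proofs bound the non-linear part of the Bellman operator by a conditional variance of the reversible chain. We apply the results to controlled random walks, controlled diffusions, dense transition matrices and linear function approximation.

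## 1 Introduction

Value iteration solves a Markov decision process (MDP) by repeatedly applying the Bellman operator $T$ [1]. With discount factor $\gamma$, its iteration count scales with the horizon $H=1/(1-\gamma)$. Goyal and Grand-Clément [2] added Nesterov and heavy-ball momentum to it, which gives the algorithms A-VI and M-VI. When these evaluate a fixed policy with a reversible chain, the factor $H$ improves to $\sqrt H$. On a directed cycle they can diverge. Akian, Gaubert, Qu and Saadi [3] determined the complex spectra for which acceleration is retained, and introduced methods of higher order.

These guarantees require $T$ to be affine. In the control problem the greedy policy changes along the iteration, and momentum destroys both monotonicity and contraction in the maximum norm. About A-VI, Akian et al. [3] write: "It is an open problem to establish the convergence of this method for large enough classes of Markov decision processes." They locate the difficulty in "fine spectral properties which have no known non-linear analogue". In this work we provide a non-linear analogue and use it to prove convergence of the unmodified algorithms.

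We compare all actions with a single reversible transition matrix $K$ and write
$$TV-TW=\gamma(Kx+e),\qquad x=V-W.$$
The vector $e$ contains both the non-reversibility and the switching between policies. Suppose that every action is within chi-squared divergence $\eta^2=c-1$ of $K$. Then $e$ is bounded in norm by $\eta(I-K^2)^{1/2}x$, however many actions there are. It is therefore small on the slow modes of $K$, where momentum is most sensitive to errors. We show that its effect is covered by replacing each eigenvalue $\kappa$ of $K$ by a disc of radius $\eta\sqrt{1-\kappa^2}$.

Our main result is that any linear multistep method that converges on the union of these discs also converges, globally and at the same rate, on the non-linear problem. As $\kappa$ ranges over $[-1,1]$ the discs fill an ellipse, and the criterion is then exact for the class. For A-VI and M-VI we obtain explicit error bounds and the threshold $\gamma<1/\sqrt c$. Above the threshold, a restarted method needs order $\sqrt H+\eta H$ iterations up to logarithmic factors. We prove a matching lower bound for first-order methods.

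Earlier guarantees for the control problem change the algorithm. The safeguarded method of [2] retains the rate of value iteration. Anchoring [4] improves the Bellman residual on general MDPs, but does not give a $\sqrt H$ rate. PID value iteration [5] has a spectral analysis for policy evaluation, and Lee [6] studies heavy-ball Q-value iteration through the matrices of the policies. The role of ellipses for linear systems is classical [7, 8]. It extends locally to differentiable non-linear maps [9], and errors proportional to the residual are treated in [10]. Our frequency-domain argument is the small-gain method of Zames [11]; see [12] for the use of such tools in optimisation. The new ingredients are the variance bound for the Bellman operator in this argument, and the fact that it loses nothing in the worst case.

Section 2 defines the model and the algorithms. Section 3 states the results and Section 4 applies them. Section 5 discusses their scope. The main proofs are in the appendices.

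## 2 Model formulation

The states are $1,\dots,n$ and $\gamma\in(0,1)$. We consider Bellman operators
$$(TV)(i)=\sup_{a\in\mathcal A_i}\ \inf_{b\in\mathcal B_i}\Big\{r^{ab}_i+\gamma\sum_j p^{ab}_{ij}V(j)\Big\},\tag{1}$$
where the action sets are non-empty, the rewards are bounded and each $p^{ab}_{i\cdot}$ is a probability vector. An MDP is the case in which each $\mathcal B_i$ has one element. Zero-sum stochastic games are obtained by letting $a$ and $b$ be mixed actions. The operator is a $\gamma$-contraction in $\|\cdot\|_\infty$, and $V^*$ denotes its fixed point.

Let $K$ be a stochastic matrix and $q$ a strictly positive probability vector with $q_iK_{ij}=q_jK_{ji}$. We write $\langle x,y\rangle=\sum_iq_ix(i)y(i)$, with norm $\|\cdot\|$, extended to complex vectors in the usual way. Note that
$$\|x\|\le\|x\|_\infty\le q_{\min}^{-1/2}\|x\|.\tag{2}$$
By reversibility, $K$ is self-adjoint with spectrum in $[-1,1]$. Hence $S=(I-K^2)^{1/2}$ is well defined, and $\|Sx\|^2=\|x\|^2-\|Kx\|^2$.

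For $c\ge1$, we call $T$ **$c$-close to $K$** if $p^{ab}_{ij}=0$ whenever $K_{ij}=0$, and
$$\sum_{j:K_{ij}>0}\frac{(p^{ab}_{ij})^2}{K_{ij}}\le c\qquad\text{for all }i,a,b.\tag{3}$$
By convexity it suffices to check (3) for pure actions. Every operator (1) is $n$-close to the uniform matrix, so $c$ is a parameter that every problem has. We put
$$\eta=\sqrt{c-1},\qquad s=\sqrt c+\eta,\qquad\beta=\frac{1-\sqrt{1-\gamma^2}}{\gamma}.$$
These satisfy
$$s+s^{-1}=2\sqrt c,\qquad s-s^{-1}=2\eta,\qquad\beta+\beta^{-1}=2/\gamma.\tag{4}$$

The two algorithms of [2], with the parameters given there and with $V_{-1}=V_0$, are
$$\text{M-VI:}\qquad V_{k+1}=(1+\beta^2)\,TV_k-\beta^2V_{k-1},$$
$$\text{A-VI:}\qquad Y_k=V_k+\beta(V_k-V_{k-1}),\qquad V_{k+1}=\frac{\gamma Y_k+TY_k}{1+\gamma}.$$
Neither algorithm uses $K$, $q$ or $c$.

More generally, a **linear $d$-step method** starts from arbitrary $V_0,\dots,V_{d-1}$ and computes
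$$V_{k+1}=\sum_{l=0}^{d-1}\big(f_lV_{k-l}+g_l\,TV_{k-l}\big),\qquad k\ge d-1,\tag{5}$$
with real coefficients satisfying $\sum_l(f_l+g_l)=1$. Examples are M-VI, the sequence $Y_k$ of A-VI, and the higher-order methods of [3]. Define
$$F(z)=z^d-\sum_lf_lz^{d-1-l},\qquad G(z)=\gamma\sum_lg_lz^{d-1-l}.$$
For $\zeta\in\mathbb C$, let $\varrho(\zeta)$ be the largest modulus of a root of $F-\zeta G$. This is the rate of the method on the scalar problem $TV=\gamma\zeta V$. For a compact set $\Omega$, let $\varrho(\Omega)=\max_{\zeta\in\Omega}\varrho(\zeta)$.

Finally, for a non-empty compact set $\Lambda\subseteq[-1,1]$ define
$$\Omega(\Lambda,c)=\bigcup_{\kappa\in\Lambda}\Big\{\zeta\in\mathbb C:\ |\zeta-\kappa|\le\eta\sqrt{1-\kappa^2}\Big\},$$
$$E_c=\Big\{\tfrac12(v+v^{-1}):\ 1\le|v|\le s\Big\}.$$
The set $E_c$ is the filled ellipse with foci $\pm1$ and semi-axes $\sqrt c$ and $\eta$.

## 3 Main results

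The first theorem reduces the non-linear problem to scalar linear problems.

**Theorem 1.** *Fix $\gamma$, $c$ and a linear $d$-step method.*

*(i) Let $\Lambda\subseteq[-1,1]$ be non-empty and compact, and let $R>\varrho(\Omega(\Lambda,c))$. There is a constant $C$ such that*
$$\|V_k-V^*\|\le C\,R^k\max_{0\le l<d}\|V_l-V^*\|\qquad\text{for all }k\ge0.\tag{6}$$
*The same constant works for all $n$, all reversible $K$ with spectrum in $\Lambda$, all $T$ that are $c$-close to $K$, and all starting vectors.*

*(ii) We have $\Omega([-1,1],c)=E_c$. If $0<R<\varrho(E_c)$, then no such constant exists for $\Lambda=[-1,1]$, even for birth–death chains with a single action.*

Thus the worst-case rate over all $c$-close MDPs and games is exactly $\varrho(E_c)$. Choosing actions, even adversarially, does not make the worst case slower than for policy evaluation. For the two standard algorithms we also have explicit constants.

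**Theorem 2.** *Let $T$ be $c$-close to a reversible $K$. Then M-VI and A-VI satisfy*
$$\|V_k-V^*\|\le(4k+2)\,R^k\,\|V_0-V^*\|,$$
*with $R$ equal to, respectively,*
$$R_M=\beta s,\qquad R_A=\frac{\beta(1+s)}{1+\beta}.$$
*These are the values of $\varrho(E_c)$ for the two methods. Each is less than one if and only if*
$$\gamma<\frac1{\sqrt c}.\tag{7}$$

For $c=1$ we recover the policy evaluation rates of [2]. If $\gamma\le1/(2c-1)$, then $\beta\le s^{-2}$ and hence $R_M\le\sqrt\beta$. Since $1-R_A=(1-R_M)/(1+\beta)$, both rates are then $1-\Theta(H^{-1/2})$.

**Remark 1.** Under (7), M-VI has the best worst-case rate among all methods (5). To see this, note that $\varrho(\zeta)$ is the spectral radius of a companion matrix that is affine in $\zeta$. Hence $\varrho(\zeta)=O(1+|\zeta|)$, and $\log\varrho$ is subharmonic by Vesentini's theorem [13]. The function $\log\varrho(\frac12(v+v^{-1}))-\log|v|$ is therefore subharmonic and bounded above on $|v|>s$. By the maximum principle it is at most $\log(\varrho(E_c)/s)$. At $v=1/\beta$ we have $\zeta=1/\gamma$, for which $z=1$ is a root. This gives $\varrho(E_c)\ge\beta s$.

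Theorem 1(ii) concerns bounds that are uniform in the number of states. The next result shows that the algorithms also fail on fixed instances beyond the threshold. Condition (7) is equivalent to $\eta<\sqrt{1-\gamma^2}/\gamma$.

**Proposition 1.** *(i) If $1<c\le2$ and $\gamma\ge1/\sqrt c$, there is a $c$-close problem with four states on which M-VI does not converge for some $V_0$.*

*(ii) Fix $\theta>1$ and let $\eta=\theta\sqrt{1-\gamma^2}/\gamma$. For all $\gamma$ sufficiently close to one, there is a $(1+\eta^2)$-close problem on which A-VI diverges for some $V_0$.*

Restarts give acceleration beyond the threshold. We call a method **first-order** if each $V_{k+1}$ lies in the span of $V_0,\dots,V_k,TV_0,\dots,TV_k$.

**Theorem 3.** *Let $\gamma\ge1/2$, $1\le c\le2$ and $0<\varepsilon\le1/2$.*

*(i) There is a first-order method, using only $\gamma,c,q_{\min}$ and $\varepsilon$, that reduces $\|V-V^*\|_\infty$ by a factor $\varepsilon$ on every $c$-close problem within*
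$$O\Big(\big(\sqrt H+\eta H\big)\log\frac H{q_{\min}}\,\log\frac1\varepsilon\Big)$$
*evaluations of $T$.*

*(ii) For every $k\ge1$ there is a $c$-close problem with $k+1$ states and uniform $q$ on which every first-order method with $V_0=0$ has*
$$\|V_k-V^*\|_\infty\ge\exp\Big(-\frac{12k}{\sqrt H+\eta H}\Big)\|V_0-V^*\|_\infty>0.$$

The proofs rest on two lemmas, which are proved in Appendix A. The first bounds the non-linear part of $T$.

**Lemma 1.** *Let $T$ be $c$-close to $K$, and let $x=V-W$. Then $TV-TW=\gamma(Kx+e)$ with $\|e\|\le\eta\|Sx\|$.*

The second lemma concerns the usual energy of the discrete wave equation $u_{k+1}=2Ku_k-u_{k-1}$, namely
$$N(u,u')^2=\|u\|^2-2\langle u,Ku'\rangle+\|u'\|^2=\|Ku-u'\|^2+\|Su\|^2.\tag{8}$$
The first expression shows that $N(u,u')=N(u',u)$. The second shows that $N$ is a seminorm on pairs of vectors.

**Lemma 2.** *If $\|e\|\le\eta\|Su\|$ and $u^+=2(Ku+e)-u'$, then*
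$$N(u^+,u)\le s\,N(u,u')\qquad\text{and}\qquad\|u^+\|\le\|u\|+s\,N(u,u').$$

## 4 Applications

We first compute $c$ for two families of control problems. We then show how information on the spectrum of $K$ removes the bound on $\gamma$, and we end with function approximation.

### 4.1 Controlled random walk on a weighted graph

Consider an undirected graph without isolated vertices and with positive edge weights $u_{ij}=u_{ji}$. The matrix $K_{ij}=u_{ij}/\sum_lu_{il}$ is reversible. Overmars, Goseling and Boucherie [14] perturb such weights by a factor of at most $\delta$ to obtain a discount threshold for off-policy TD(0). We use this perturbation model for actions, without requiring the perturbed weights to be symmetric. An action at $i$ chooses factors $w_j\in[1/\delta,\delta]$ and moves to $j$ with probability proportional to $u_{ij}w_j$.

**Corollary 1.** *In this model, A-VI and M-VI converge for all rewards if $\gamma<2\delta/(1+\delta^2)$, and Theorem 2 holds with $R_M=\beta\delta$.*

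*Proof.* Let $m=\sum_jK_{ij}w_j$. Since $(\delta-w_j)(w_j-\delta^{-1})\ge0$,
$$\sum_jK_{ij}w_j^2\le(\delta+\delta^{-1})m-1\le\tfrac14(\delta+\delta^{-1})^2m^2.$$
The transition probabilities are $K_{ij}w_j/m$. So (3) holds with $2\sqrt c=\delta+\delta^{-1}$, that is, with $s=\delta$. ∎

### 4.2 Controlled diffusion

Akian et al. [3] test acceleration on Hamilton–Jacobi–Bellman equations with small drift. Consider
$$\lambda v=\max_a\Big\{\ell(x,a)+\xi(x,a)\cdot\nabla v+\tfrac{\sigma^2}2\Delta v\Big\}$$
on the $D$-dimensional unit torus, where the drift $\xi$ has Euclidean length at most $\bar\xi$. Use central differences with mesh $h\le\min\{1/3,\sigma^2/\bar\xi\}$, and put $t=h^2/(D\sigma^2)$. The result is an MDP with $\gamma=1/(1+\lambda t)$. It moves by $\pm h$ in coordinate $l$ with probability $(1\pm h\xi_l/\sigma^2)/(2D)$.

With $K$ the simple random walk on the grid, (3) holds with $c=1+t\bar\xi^2/\sigma^2$. Hence (7) holds on every such mesh as soon as
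$$\bar\xi<\sigma\sqrt{2\lambda}.$$
In that case
$$\log R_M=\operatorname{arsinh}\big(\sqrt t\,\bar\xi/\sigma\big)-\operatorname{arcosh}(1+\lambda t)=-\sqrt t\,\big(\sqrt{2\lambda}-\bar\xi/\sigma\big)+O(t^{3/2}).$$
Both algorithms then solve the non-linear discrete equation to relative accuracy $\varepsilon$ in $O(h^{-1}\log(1/(h\varepsilon)))$ iterations. The bound for value iteration is $O(h^{-2}\log(1/\varepsilon))$. For larger drifts, Theorem 3 gives $O(h^{-1}\log(1/h)\log(1/\varepsilon))$.

### 4.3 Dense transition matrices

**Corollary 2.** *Suppose that $\sum_j(p^{ab}_{ij})^2/q_j\le\sqrt5-1$ for all $i,a,b$. Then for every $\gamma\in(0,1)$, the error of A-VI is $O(R^k)$ for every $R>1-\sqrt{(1-\gamma)/(1+\gamma)}$.*

Here every row of $K$ equals $q$, so $\Lambda=\{0,1\}$ and the ellipse is replaced by one disc and the point $1$. The full rate of reversible policy evaluation is retained. The proof is in Appendix F.

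### 4.4 Linear function approximation

Let $\Pi$ be the orthogonal projection for $\langle\cdot,\cdot\rangle$ onto the span of an arbitrary set of features, as in [15].

**Corollary 3.** *Let $T$ be $c$-close to $K$ and let (7) hold. Then $\Pi T$ has a unique fixed point $\tilde V$. For $V_0$ in the span of the features, the bounds of Theorem 2 hold with $T$ and $V^*$ replaced by $\Pi T$ and $\tilde V$.*

*Proof.* On the span, $\tilde K=\Pi K$ is self-adjoint with norm at most one. By Lemma 1, $\Pi TV-\Pi TW=\gamma(\tilde Kx+\Pi e)$, where
$$\|\Pi e\|^2\le\eta^2\big(\|x\|^2-\|Kx\|^2\big)\le\eta^2\big(\|x\|^2-\|\tilde Kx\|^2\big).$$
The Cauchy–Schwarz inequality gives $\|\tilde Kx\|+\|\Pi e\|\le\sqrt c\,\|x\|$, so $\Pi T$ is a contraction on the span. The proofs of Lemma 2 and Theorem 2 use only self-adjointness, the norm bound and the conclusion of Lemma 1. They therefore apply to $\tilde K$. ∎

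## 5 Conclusion and discussion

We have shown that the convergence of momentum methods for the Bellman optimality equation can be read off from a subset of the complex plane. This set is built from the spectrum of one reversible chain and from the distance of the actions to that chain. The criterion proves convergence of unmodified A-VI and M-VI for MDPs and games with $\gamma<1/\sqrt c$, and it gives the exact worst-case rate of every linear multistep method.

Exactness refers to the whole class and to the weighted norm. A particular problem may converge outside (7), as Corollary 2 shows. For failure on a fixed instance, the threshold is exact for M-VI when $c\le2$, while for A-VI we have shown it to be exact only asymptotically as $\gamma\to1$. The bounds of Theorem 3 differ by a factor $\log(H/q_{\min})$, and we do not know whether it can be removed. Methods with adaptive coefficients, such as Anderson acceleration, and methods with sampled transitions are not covered.

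## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a state $i$ and write $p=p^{ab}_{i\cdot}$. Both $p$ and $K_{i\cdot}$ sum to one, so
$$\sum_jp_jx(j)-(Kx)(i)=\sum_{j:K_{ij}>0}K_{ij}\Big(\frac{p_j}{K_{ij}}-1\Big)\big(x(j)-(Kx)(i)\big).$$
By (3) and the Cauchy–Schwarz inequality, the absolute value of this expression is at most $\eta\sigma_i$, where
$$\sigma_i^2=\sum_jK_{ij}x(j)^2-(Kx)(i)^2.$$

This bound does not depend on $a$ or $b$. Replacing $W$ by $V$ thus changes every term in braces in (1) by $\gamma(Kx)(i)$, up to an error of at most $\gamma\eta\sigma_i$. The same holds after taking the infimum and the supremum, so $|e(i)|\le\eta\sigma_i$. Finally, $qK=q$ gives $\sum_iq_i\sigma_i^2=\|x\|^2-\|Kx\|^2=\|Sx\|^2$. ∎

*Proof of Lemma 2.* Let $A=\|Ku-u'\|$ and $B=\|Su\|$, so that $N(u,u')^2=A^2+B^2$. We have $u^+-Ku=(Ku-u')+2e$. By the symmetry of $N$ and (8),
$$N(u^+,u)^2=\|u^+-Ku\|^2+\|Su\|^2\le(A+2\eta B)^2+B^2.$$
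Using $2\eta=s-s^{-1}$, we find
$$s^2(A^2+B^2)-(A+2\eta B)^2-B^2=\frac{2\eta}s(sA-B)^2\ge0.$$
This proves the first claim. The second follows from $\|u^+\|\le\|Ku\|+\|u^+-Ku\|\le\|u\|+N(u^+,u)$. ∎

## Appendix B: Proof of Theorem 1

For part (i) we treat the remainders of Lemma 1 as inputs to a linear recursion, and show that the resulting feedback loop has gain below one. For part (ii) we realise every point of the ellipse by a random walk.

**Part (i).** Write $\Omega=\Omega(\Lambda,c)$. Constants $C_0,C_1,\dots$ depend only on the method, $\gamma$, $c$, $\Lambda$ and $R$.

We claim that for $|z|=R$ and $\kappa\in\Lambda$,
$$|F(z)-\kappa G(z)|>\eta\sqrt{1-\kappa^2}\,|G(z)|.$$
If $G(z)=0$, this holds because $\kappa\in\Omega$, so that $z$ is not a root of $F-\kappa G$. Otherwise $z$ is a root of $F-\zeta G$ for $\zeta=F(z)/G(z)$. Since $R>\varrho(\Omega)$, we have $\zeta\notin\Omega$, which gives the claim. By compactness there are $m>0$ and $\theta<1$ such that, for all these $z$ and $\kappa$,
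$$|F(z)-\kappa G(z)|\ge m,\qquad\eta\sqrt{1-\kappa^2}\,|G(z)|\le\theta\,|F(z)-\kappa G(z)|.\tag{9}$$

Let $x_k=V_k-V^*$ and $M=\max_{0\le l<d}\|x_l\|$. By Lemma 1, $TV_k-V^*=\gamma(Kx_k+e_k)$ with $\|e_k\|\le\eta\|Sx_k\|$. Put $x_k=e_k=0$ for $k<0$. Since the coefficients in (5) sum to one, we have for all $k\ge0$
$$x_k-\sum_l(f_lI+\gamma g_lK)\,x_{k-1-l}=\gamma\sum_lg_l\,e_{k-1-l}+w_k.\tag{10}$$
Here $w_k=0$ for $k\ge d$. For $k<d$ the equation defines $w_k$, and $\|w_k\|\le C_0M$.

Fix $L\ge0$. Let $\tilde e_k=e_k$ for $k\le L$ and $\tilde e_k=0$ otherwise. Let $\tilde x$ solve (10) with $\tilde e$ in place of $e$ and with $\tilde x_k=0$ for $k<0$. Then $\tilde x_k=x_k$ for $k\le L$.

For large $k$, the component of $\tilde x_k$ along an eigenvector of $K$ with eigenvalue $\kappa$ satisfies the homogeneous recursion with polynomial $F-\kappa G$. Its roots have modulus less than $R$. Hence $X(z)=\sum_k\tilde x_kz^{-k}$ converges absolutely on $|z|=R$. Let $E(z)$ and $W(z)$ be the corresponding transforms of $\tilde e$ and $w$. Then (10) becomes
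$$\big(F(z)I-G(z)K\big)X(z)=G(z)E(z)+z^dW(z).$$
The matrices $K$ and $S$ are diagonal in a common orthonormal basis. So (9) gives, on $|z|=R$,
$$\eta\|SX(z)\|\le\theta\|E(z)\|+C_1\|W(z)\|,\qquad\|X(z)\|\le C_1\big(\|E(z)\|+\|W(z)\|\big).$$

For a sequence $y$, write $[y]^2=\sum_{k\ge0}R^{-2k}\|y_k\|^2$. By Parseval's identity on the circle $|z|=R$ and the triangle inequality,
$$[\tilde e]\le\eta[S\tilde x]\le\theta[\tilde e]+C_1[w].$$
Since $[\tilde e]$ is finite, $[\tilde e]\le C_1[w]/(1-\theta)$. Therefore
$$R^{-L}\|x_L\|\le[\tilde x]\le C_1\big([\tilde e]+[w]\big)\le C_2M.$$
As $L$ was arbitrary, this proves (6).

**Part (ii).** Every $\zeta\in\mathbb C$ can be written as $\cosh(t+\mathrm i\varphi)$ with $t\ge0$, and $\zeta\in E_c$ if and only if $\sinh t\le\eta$. For real $\kappa$, expanding both sides gives
$$|\zeta-\kappa|^2=(\cos\varphi-\kappa\cosh t)^2+(1-\kappa^2)\sinh^2t.$$
If $\sinh t\le\eta$, then $\zeta$ lies in the disc with centre $\kappa=\cos\varphi/\cosh t$. If $\sinh t>\eta$, then $\zeta$ lies in no disc with $|\kappa|<1$, and $\zeta\ne\pm1$. Hence $\Omega([-1,1],c)=E_c$.

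Choose $\zeta=\cosh(t+\mathrm i\varphi)\in E_c$ and a root $z$ of $F-\zeta G$ with $|z|=\varrho(E_c)>R$. Fix $k\ge1$ and take the states $-2k,\dots,2k$. Let $P$ move right or left with probability $1/2$. Let $K$ move right with probability $e^{-t}/(2\cosh t)$ and left otherwise. In both chains, a move out of the state space is replaced by staying put.

Then $K$ is reversible with $q_j\propto e^{-2tj}$, and the sum in (3) equals $\cosh^2t\le c$. We take $TV=\gamma PV$, so that $V^*=0$.

The vector $u(j)=e^{(t+\mathrm i\varphi)j}$ satisfies $(Pu)(j)=\zeta u(j)$ at interior states, and $q_j|u(j)|^2$ is constant. Start from $V_l=z^lu$ for $l<d$. By induction, $V_l(j)=z^lu(j)$ whenever $|j|\le2k-l$. At time $k$ this covers more than half of the states, so $\|V_k\|^2\ge|z|^{2k}\|u\|^2/2$.

The real and imaginary parts of this sequence are real runs of the method. One of them has norm at least $|z|^k\|u\|/2$ at time $k$, and its starting vectors have norm at most $\max\{1,|z|^{d-1}\}\|u\|$. A constant $C$ as in (6) would thus satisfy $|z|^k\le2C\max\{1,|z|^{d-1}\}R^k$ for all $k$, which is impossible. ∎

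## Appendix C: Proof of Theorem 2

Let $x_k=V_k-V^*$. After rescaling, one step of M-VI is the map of Lemma 2, and one step of A-VI is the average of that map and the identity.

**M-VI.** Put $u_k=\beta^{-k}x_k$. By (4) we have $(1+\beta^2)\gamma=2\beta$, so Lemma 1 gives
$$u_{k+1}=2(Ku_k+e_k)-u_{k-1},\qquad\|e_k\|\le\eta\|Su_k\|.$$
The initial pair is $(u_0,u_{-1})=(x_0,\beta x_0)$, and $N(x_0,\beta x_0)\le2\|x_0\|$ by (8). Lemma 2 yields
$$N(u_k,u_{k-1})\le2s^k\|x_0\|,\qquad\|u_{k+1}\|\le\|u_k\|+2s^{k+1}\|x_0\|.$$
Since $s\ge1$, we obtain $\|u_k\|\le(2k+1)s^k\|x_0\|$. This proves the bound with $R_M=\beta s$.

**A-VI.** Put
$$\mu=\frac{2\beta}{1+\beta}=1-\sqrt{\frac{1-\gamma}{1+\gamma}},\qquad u_k=\mu^{-k}(Y_k-V^*),\qquad u_k'=\beta\mu^{-k}x_{k-1}.$$
The definition of $Y_k$ gives
$$u_k+u_k'=(1+\beta)\mu^{-k}x_k,\tag{11}$$
and hence $u_{k+1}'=\frac12(u_k+u_k')$. By (4) we have $\gamma/(1+\gamma)=\mu/(1+\beta)$. The update of $V_{k+1}$, together with Lemma 1 and (11), then gives
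$$u_{k+1}+u_{k+1}'=u_k+Ku_k+e_k,\qquad\|e_k\|\le\eta\|Su_k\|.$$
With $u_k^+=2(Ku_k+e_k)-u_k'$, these two relations read
$$(u_{k+1},u_{k+1}')=\tfrac12(u_k,u_k')+\tfrac12(u_k^+,u_k).$$

The initial pair is again $(x_0,\beta x_0)$. Let $m=(1+s)/2\ge1$. Lemma 2 and the triangle inequality for $N$ give $N(u_k,u_k')\le2m^k\|x_0\|$, and
$$\|u_{k+1}\|\le\|u_k\|+\tfrac s2N(u_k,u_k')\le\|u_k\|+2m^{k+1}\|x_0\|.$$
Thus $\|u_k\|\le(2k+1)m^k\|x_0\|$. The same bound holds for $u_k'$ by induction, because $u_{k+1}'$ is the average of $u_k$ and $u_k'$. Now (11) gives $\|x_k\|\le(4k+2)(\mu m)^k\|x_0\|$, and $\mu m=R_A$.

**The rates.** Let $\zeta=\frac12(v+v^{-1})$. The polynomials $F-\zeta G$ and their roots are
$$\text{M-VI:}\quad z^2-2\beta\zeta z+\beta^2,\qquad z=\beta v^{\pm1},\tag{12}$$
$$\text{A-VI:}\quad z^2-\mu(1+\zeta)z+\tfrac12\mu^2(1+\zeta),\qquad z=\tfrac\mu2\big(1+v^{\pm1}\big).\tag{13}$$
Over $1\le|v|\le s$ the largest moduli are attained at $v=s$, where they equal $R_M$ and $R_A$. Each is less than one exactly when $s<1/\beta$. By (4), this is condition (7). ∎

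## Appendix D: Proof of Proposition 1

On a cycle with $n\ge3$ states, let $P$ move forward with probability $(1+\eta)/2$ and backward otherwise, where $\eta\le1$. Let $TV=\gamma PV$. This operator is $(1+\eta^2)$-close to the simple random walk. With $\omega=2\pi/n$, the matrix $P$ has the eigenvalue $\zeta=\cos\omega+\mathrm i\eta\sin\omega$.

Take $V_{-1}=V_0$ equal to a corresponding eigenvector. Then $V_k=\alpha_kV_0$, where $\alpha_k$ satisfies the recursion with polynomial (12) or (13), and $\alpha_{-1}=\alpha_0=1$. Suppose that the roots satisfy $|z_1|\ge1>|z_2|>0$. The coefficient of $z_1^k$ in $\alpha_k$ is non-zero, since otherwise $\alpha_{-1}=\alpha_0$ would force $z_2=1$. So the real or the imaginary part of $V_k$ fails to converge to $V^*=0$. If $|z_1|>1$, one of them is unbounded. It remains to find such roots.

(i) For $n=4$ we have $\zeta=\mathrm i\eta$, which corresponds to $v=\mathrm is$. The roots in (12) have moduli $\beta s\ge1$ and $\beta/s<1$.

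(ii) As $\gamma\to1$ we have $\eta\to0$. Take $n=\lceil2\pi\eta^{-3/4}\rceil$, so that $\omega\sim\eta^{3/4}$. Write $\zeta=\cosh w$ with $w$ near zero. Then
$$w^2=2(\zeta-1)+O(|\zeta-1|^2)=-\omega^2+2\mathrm i\eta\omega+O(\omega^4),$$
so we may take
$$w=\eta+\mathrm i\omega+O(\eta^2/\omega+\omega^3)=\eta+\mathrm i\omega+O(\eta^{5/4}).$$
The roots in (13) are $\mu e^{\pm w/2}\cosh(w/2)$. We have $\log|\cosh(w/2)|=O(\eta^{3/2})$. Also $1-\mu=\gamma\eta/(\theta(1+\gamma))$, so $\log\mu=-\eta/(2\theta)+O(\eta^2)$. The logarithms of the two moduli are therefore
$$\frac\eta2\Big(\pm1-\frac1\theta\Big)+O(\eta^{5/4}).$$
For small $\eta$, one is positive and the other is negative. ∎

## Appendix E: Proof of Theorem 3

**Part (i).** Suppose that M-VI is applied to a problem with $R_M\le e^{-\nu}$, where $0<\nu\le1$. We have $4k+2\le(8/\nu)e^{\nu k/2}$. By Theorem 2 and (2), the error in the maximum norm shrinks by a factor $\xi\in(0,1)$ within
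$$k(\nu,\xi)=\Big\lceil\frac2\nu\log\frac8{\nu\xi\sqrt{q_{\min}}}\Big\rceil$$
iterations. Let $\gamma'=1/(2c-1)$. Since $s^2+s^{-2}=2(2c-1)$, the discount factor $\gamma'$ corresponds to $\beta=s^{-2}$.

First let $\gamma\le\gamma'$. With $\tau=\sqrt{(1-\gamma)/(1+\gamma)}$ we have $\beta=(1-\tau)/(1+\tau)\le e^{-2\tau}$. Hence $R_M\le\sqrt\beta\le e^{-1/\sqrt{2H}}$, and M-VI itself needs $O(\sqrt H\log(H/(\varepsilon q_{\min})))$ iterations. This is within the stated bound.

Now let $\gamma>\gamma'$, which implies $2\eta^2H>1$. We use inexact proximal steps; see [16] for proximal iterations in dynamic programming. Put $\theta=\gamma'/\gamma$, and for a vector $W$ define
$$T_WV=(1-\theta)W+\theta\,TV.$$
This operator has the form (1), with the same transition probabilities and with discount factor $\gamma'$. Its fixed point $JW$ satisfies
$$\|JW-V^*\|_\infty\le(1-\theta)\|W-V^*\|_\infty+\gamma'\|JW-V^*\|_\infty.$$
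It follows that
$$\|JW-V^*\|_\infty\le(1-\Delta)\|W-V^*\|_\infty,\qquad\Delta=\frac{\theta-\gamma'}{1-\gamma'}=\frac{1-\gamma}{2\eta^2\gamma}\ge\frac1{2\eta^2H}.$$

M-VI for $T_W$ has $R_M=1/s\le e^{-\eta/2}$. Run it from $W$ for $k(\eta/2,\Delta/4)=O(\eta^{-1}\log(H/q_{\min}))$ iterations, and call the result $W^+$. Then
$$\|W^+-V^*\|_\infty\le\|JW-V^*\|_\infty+\tfrac\Delta4\|W-JW\|_\infty\le\big(1-\tfrac\Delta2\big)\|W-V^*\|_\infty.$$
So $O(\eta^2H\log(1/\varepsilon))$ such rounds suffice, which gives the stated total. Every iterate is a linear combination of earlier iterates and their images under $T$, so the method is first-order.

**Part (ii).** We use the finite-propagation argument of [2, 4] on a biased walk. On the states $0,\dots,k$, let $P$ move down with probability $p=(1+\eta)/2$ and up otherwise. A move out of the state space is replaced by staying put. There is one action, with reward one at state $0$ and zero elsewhere. This problem is $c$-close to the walk with $p=1/2$, which has uniform $q$.

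By induction, every first-order method with $V_0=0$ has $V_l(j)=0$ for $j\ge l$. In particular $V_k(k)=0$. Also $V^*\ge0$, and $V^*(j)\le\gamma\|V^*\|_\infty$ for $j\ge1$. Hence $\|V^*\|_\infty=V^*(0)\ge1$.

Let $Z=\sqrt{1-\gamma^2+\gamma^2\eta^2}$ and $\psi=\gamma(1+\eta)/(1+Z)$. Then $\psi\in(0,1)$ and $\psi=\gamma(p+(1-p)\psi^2)$. The function $y(j)=V^*(j)-\psi^jV^*(0)$ satisfies $y(0)=0$ and $y(j)\ge\gamma(Py)(j)$ for $j\ge1$. It therefore cannot have a negative minimum. Consequently
$$\|V_k-V^*\|_\infty\ge V^*(k)\ge\psi^k\|V^*\|_\infty.$$
Finally, using $\gamma\ge1/2$, $\eta\le1$ and $Z\ge H^{-1/2}$,
$$\log\frac1\psi\le\frac{1-\gamma+Z-\gamma\eta}{\gamma(1+\eta)}\le2\Big(\frac1H+\frac{1-\gamma^2}{Z+\gamma\eta}\Big)\le\frac{12}{\sqrt H+\eta H}.\qquad∎$$

## Appendix F: Proof of Corollary 2

Let $K_{ij}=q_j$ and $c=\sqrt5-1$. The spectrum of $K$ lies in $\Lambda=\{0,1\}$, so
$$\Omega(\Lambda,c)=\{1\}\cup\{\zeta:|\zeta|^2\le\sqrt5-2\}.$$
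Substituting $z=\mu w$ in (13) gives $2w^2-2w+1=\zeta(2w-1)$. For $\zeta=1$ both roots are $w=1$. For $\zeta=0$ the roots are $(1\pm\mathrm i)/2$, which lie in the open unit disc.

Suppose that a root has $|w|=1$, and put $y=|2w-1|^2=5-4\operatorname{Re}w$. Then
$$|2w^2-2w+1|^2=8(\operatorname{Re}w)^2-12\operatorname{Re}w+5=\tfrac12(y^2-4y+5),$$
and hence
$$|\zeta|^2=\tfrac12\Big(y+\frac5y\Big)-2\ge\sqrt5-2.$$
The roots depend continuously on $\zeta$, so they remain in the closed unit disc for $|\zeta|^2\le\sqrt5-2$. Thus $\varrho(\Omega(\Lambda,c))=\mu$.

Theorem 1(i) now gives $\|Y_k-V^*\|=O(R^k)$ for every $R>\mu$. The same holds for $V_k$, because $\|V_{k+1}-V^*\|_\infty\le\|Y_k-V^*\|_\infty$. ∎
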